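# The Minimax Sample Size for Variable Selection in Model-Based Clustering with Data Missing Not at Random

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SRUW model divides the variables of a Gaussian mixture into relevant, redundant and independent ones. Ho et al. (2025) proved that a two-stage procedure recovers these roles, assuming curvature conditions on the likelihood and the reliability of the individual BIC decisions. We remove such assumptions and determine the optimal sample size. Suppose there are $D$ variables, and each entry is observed with a probability that depends on the latent class and is at least $q\ge 3/D$. Fix the number of components, the number of relevant variables, the parameter bounds and an identifiability margin. Then the number of observations necessary and sufficient to recover all roles with probability $1-\delta$ has order
$$\frac{\log D}{q^{2}}+\frac{\log(1/\delta)}{q^{3}}.$$
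Neither exponent of $q$ depends on the number of components or of relevant variables, and the cubic term carries no factor $\log D$. A new two-stage procedure attains this order in polynomial time, without initialization or separation of the components. Under a common covariance matrix, the optimal order is $q^{-2}\log(D/\delta)$.

## 1 Introduction

**Model-based Clustering.** In a high-dimensional mixture, a variable can differ between clusters only because it is correlated with an informative one. It can also have the same law in every cluster and still be needed for classification. Following Raftery and Dean [20], Maugis et al. [16] captured these distinctions in the SRUW model. We ask how many incomplete observations are needed to recover its variable roles.

**Related Works on Variable Selection for Model-based Clustering.** Exhaustive BIC maximization is consistent in fixed dimension [16]. Celeux et al. [8] replaced the search by a penalized ranking followed by a scan. The closest work to ours is Ho et al. [13], whose main theorem (Theorem 3, formalized in their Theorem 4) proves consistency of such a two-stage procedure. Their ranking analysis concerns fully observed samples. It assumes a restricted eigenvalue condition on the Fisher information, uniform concentration of the Hessian, and a bound on the remainder in the optimality conditions. Vanishing error probabilities for the subsequent BIC decisions are a further hypothesis.

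Other high-dimensional guarantees for sparse mixtures concern complete data and a common covariance matrix, mostly with two components [1, 2, 6, 24]. Azizyan et al. [2] use the same notion of relevance as we do. Building on the coordinatewise estimator of Hardt and Price [12], they recover the relevant set of two equally weighted components in polynomial time. They leave unequal weights, more components, unequal covariances and lower bounds open.

**Handling Missing Data.** Maugis-Rabusseau et al. [17] treat variable selection in fixed dimension with values missing at random. Sportisse et al. [22] study the MNARz mechanism, in which the missingness rate depends on the latent class, and [13] combines it with SRUW. Even [11] obtains thresholds for recovering the labels of an isotropic mixture with entries missing completely at random. We know of no earlier result that gives the cost of missingness for recovering variable roles.

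**Main Contribution.** We prove a finite-sample selection theorem under MNARz that assumes only bounded parameters and a quantitative identifiability condition. We also prove a lower bound that matches it jointly in $D$, $q$ and $\delta$. A simpler variant needs $q^{-3}\log(D/\delta)$ observations, times a polynomial in the sparsity and the inverse margin. At $q=1$, this variant extends polynomial-time selection to the mixtures left open in [2].

**Paper Organization.** Section 2 defines the model, Section 3 the procedure, and Section 4 states the guarantees. Section 5 gives the examples behind the lower bounds, and Section 6 discusses limitations. Full proofs are in the supplement.

**Notation.** We write $[D]=\{1,\dots,D\}$, $e_j$ for a coordinate vector, and $\|\cdot\|$ for the Euclidean or operator norm. Logarithms are natural.

## 2 Background

**The SRUW Model.** Let $z\in[K]$ have probabilities $\pi_k\ge0$, so that $K$ is only an upper bound on the number of classes. For a set $S\subseteq[D]$ of relevant variables,
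$$y^S\mid z=k\sim\mathcal N(\mu_k,\Sigma_k),\qquad y^{S^c}\mid (y^S,z)\sim\mathcal N\big((a_j+b_j^\top y^S)_{j\notin S},\,\Omega\big).$$
The redundant variables, independent variables and regressors are
$$U=\{j\notin S:b_j\ne0\},\qquad W=\{j\notin S:b_j=0\},\qquad R=\bigcup_{j\in U}\operatorname{supp}(b_j).$$
Our target is $V=(S,R,U,W)$. In [13, 16], $\Omega$ is block diagonal with respect to $(U,W)$. We do not need this restriction.

Set $a_j=0$ and $b_j=e_j$ for $j\in S$. Let $\Lambda$ be the $D\times|S|$ matrix with rows $b_j^\top$, and let $\widetilde\Omega$ be $\Omega$ padded with zeros. Then $y\mid z=k\sim\mathcal N(\nu_k,\Delta_k)$, where
$$\nu_k=a+\Lambda\mu_k,\qquad \Delta_k=\Lambda\Sigma_k\Lambda^\top+\widetilde\Omega. \tag{1}$$
We observe $N$ independent copies of $(O,y^O)$, where $O\subseteq[D]$ is the set of nonmissing entries.

**Parameter Class.** Fix $D\ge3$, $K\ge2$, $s\ge1$, $M\ge2$, $\gamma\in(0,1]$ and $q\in[3/D,1]$.

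**Assumption 1 (Bounds).** We have $1\le|S|\le s$. The quantities $\|\mu_k\|$, $|a_j|$, $\|b_j\|$ and $\Omega_{jj}$ are at most $M$. The eigenvalues of each $\Sigma_k$ lie in $[1/M,M]$, and those of $\Omega$ are at least $1/M$.

For $j\in S$, the vector $\theta_{kj}=(\mu_k^\top\Sigma_k^{-1}e_j,\ \Sigma_k^{-1}e_j)$ parametrizes the law of $y_j$ given the other relevant variables in class $k$.

**Assumption 2 (Margin).** For every $j\in S$,
$$\sum_{k,k'}\pi_k\pi_{k'}\|\theta_{kj}-\theta_{k'j}\|^2\ge\gamma^2 .$$
Moreover, $\|b_j\|_\infty\ge\gamma$ for $j\in U$, and $\max_{j\in U}|b_{ji}|\ge\gamma$ for $i\in R$.

The identifiability conditions of [13, 16] force this conditional law to vary with the class. Every model with at least two classes that meets them therefore satisfies Assumption 2 for some $\gamma>0$.

**Assumption 3 (Missingness).** Given $z=k$, the set $O$ is independent of $y$, its law is invariant under permutations of $[D]$, and $\mathbb P(|O|\ge\lfloor qD\rfloor\mid z=k)\ge1/M$.

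Under MNARz, entries in class $k$ are observed independently with probability $q_k$. Assumption 3 then holds for arbitrary unknown $q_k\in[q,1]$, because a median of $\mathrm{Bin}(D,q_k)$ is at least $\lfloor q_kD\rfloor$ [14].

We write $\Theta$ for the class of models satisfying Assumptions 1–3, and $\Theta_{=}$ for its subclass with $\Sigma_1=\dots=\Sigma_K$. Almost all variables may be redundant, so the matrices $\Delta_k$ can be badly conditioned.

## 3 Our Proposal: Variable Selection from Pairs and Triples

**Thinning the Mask.** Put $m=\lfloor qD\rfloor\ge3$. In a row with $|O|\ge m$, keep a uniformly random $m$-subset $O'$ of $O$. In any other row set $O'=\emptyset$. The retained rows have a mask independent of their values, and only the mixing proportions change, from $\pi_k$ to some $w_k$ (Lemma 1). Bars will denote averages with these weights, as in $\bar\Delta=\sum_kw_k\Delta_k$.

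**Quantities Determined by Three Variables.** For $l,j\in[D]$, define vectors in $\mathbb R^K$ by
$$x_{0j}=\big(\sqrt{w_k}\,(\nu_k-\bar\nu)_j\big)_k,\qquad x_{lj}=\big(\sqrt{w_k}\,(\Delta_k-\bar\Delta)_{lj}\big)_k .$$
For $l\in\{0,\dots,D\}$, put
$$G^l_{ij}=\langle x_{li},x_{lj}\rangle,\qquad d_l(i,j)=\|x_{li}-x_{lj}\| .$$
The matrices $G^0$ and $\sum_{l\ge1}G^l$ are versions of the inverse regression matrices of Li [15] and Cook and Weisberg [10], which are usually estimated from labeled data.

Labels are not needed here. The entries $\bar\Delta_{ij}$ and $G^0_{ij}$ are determined by the law of $(y_i,y_j)$ in a retained row. For $l\ge1$, both $G^l_{ij}$ and $d_l(i,j)^2$ are determined by that of $(y_l,y_i,y_j)$. A *local fit* estimates one of these quantities by fitting a mixture in at most three dimensions (Lemma 2). Components of different fits never have to be matched.

The tuning constants are
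$$L=\sqrt s\,M^6,\quad \tau=\frac{\gamma^2}{12M^7s^{3/2}},\quad \eta=\frac{\tau^2}{32ML^2},\quad \varepsilon=\frac{\eta}{144M^3},\quad J=\Big\lceil\Big(1+\frac{4M^3}{\varepsilon}\Big)^s\Big\rceil .$$

**Algorithm 1 (Two-stage procedure).** Thin the rows and split them into $J+1$ batches of size $N'=\lfloor N/(J+1)\rfloor$.

*Stage A: Ranking.*

1. Run Algorithm 2 on the first $J$ batches. It returns a set $F$ of representatives and a map $r:[D]\to F$.
2. On the last batch, compute local fits $\widehat\Delta_{ij}$ and $\widehat G^0_{ij}$ for all $i,j$, and local fits of $G^l_{ij}$ for $l,i,j\in F$. Each fit uses all rows in which its variables were kept. For $l,i,j\in[D]$, let $\widehat G^l_{ij}$ be the fit of $G^{r(l)}_{r(i)r(j)}$.
3. Score variable $j$ by
$$\mathcal O(j)=\max\big\{|u_j|:\ \|u\|_1\le L,\ \|\widehat\Delta u-\widehat G^le_i\|_\infty\le2L\eta\ \text{ for some }0\le l\le D,\ i\in[D]\big\},$$
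with $\max\emptyset=0$.

*Stage B: Role assignment.*

1. Set $\widehat S=\{j:\mathcal O(j)\ge\tau\}$, and $\widehat b_j=\widehat\Delta_{\widehat S\widehat S}^{-1}\widehat\Delta_{\widehat Sj}$ for $j\notin\widehat S$.
2. Replace entries of $\widehat b_j$ of absolute value at most $\gamma/2$ by zero. Read off $\widehat R,\widehat U,\widehat W$ from their definitions.

The constraints in the score are of Dantzig selector type [5, 7, 21], as in [2]. We take the largest feasible value of each coordinate instead of minimizing a norm, which lets us avoid a restricted eigenvalue condition. Coordinatewise maximization over a convex set also appears, for a different purpose, in [9].

The *direct variant* omits Algorithm 2, takes $F=[D]$ and $r(j)=j$, and uses all rows as one batch.

**Compressing the Variables.** A union bound over all triples costs $q^{-3}\log D$ observations. To avoid this, Algorithm 2 merges variables by a vote that tolerates some wrong fits. Counting common neighbors is a familiar device in clustering with noisy comparisons; see, for example, [18].

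**Algorithm 2 (Compression).** Start with $T=[D]$ and $F=\emptyset$. While $T\ne\emptyset$, perform the following round on a fresh batch, for at most $J$ rounds.

1. Let $I$ consist of the first $h=\min(|T|,\lceil\log D\rceil)$ elements of $T$. Call them *witnesses*.
2. Treat each pair $(l,j)\in(T\cup F)\times T$ separately. Assign every row with $\{l,j\}\subseteq O'$ and $O'\cap I\ne\emptyset$ to an independent uniform element of $O'\cap I$. For $i\in I$, compute a local fit of $d_l(j,i)^2$ from the rows assigned to $i$. Call its square root $\widehat d_l(j,i)$.
3. For $j,j'\in T$, write $j\sim_\rho j'$ if, for every $l\in T\cup F$, at least $h/(2J)$ witnesses $i$ satisfy
$$\max\{\widehat d_l(j,i),\widehat d_l(j',i)\}\le\rho+\varepsilon.$$
4. Choose $p\in I$ such that $p\sim_\varepsilon i$ for at least $h/J$ witnesses $i$. Set $r(j)=p$ for $j=p$ and for every $j\in T$ with $j\sim_{7\varepsilon}p$. Delete these variables from $T$, and add $p$ to $F$.

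If a step of either algorithm cannot be carried out, or if $T\neq\emptyset$ after $J$ rounds, the procedure returns arbitrary roles.

## 4 Theoretical Properties

Throughout, $0<\delta\le1/8$.

**Theorem 1 (Finite-sample selection consistency).** There is a constant $C$, depending only on $K$ and $M$, such that $\mathbb P(\widehat V=V)\ge1-\delta$ in each of the following cases.

(i) The model is in $\Theta$, Algorithm 1 is used, and
$$N\ge\Big(\frac{2s}{\gamma}\Big)^{Cs}\Big(\frac{\log D}{q^2}+\frac{\log(1/\delta)}{q^3}\Big).$$

(ii) The model is in $\Theta$, the direct variant is used, and $N\ge(2s/\gamma)^C\,q^{-3}\log(D/\delta)$.

(iii) The model is in $\Theta_=$, the direct variant is used with $\widehat G^l=0$ for $l\ge1$, and $N\ge(2s/\gamma)^C\,q^{-2}\log(D/\delta)$.

For fixed $K$ and $M$, the running time is polynomial in $N$, $D$, $s$ and $1/\gamma$.

**Theorem 2 (Matching lower bounds).** Let $s\ge3$, $M\ge6$ and $\gamma\le1/3$. There is a numerical constant $c>0$ such that any estimator, possibly randomized, with $\mathbb P(\widehat S=S)\ge1-\delta$ throughout $\Theta$ requires
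$$N\ge c\Big(\frac{\log D}{q^2}+\frac{\log(1/\delta)}{q^3}\Big).$$
The same guarantee on $\Theta_=$ requires $N\ge c\,q^{-2}\log(D/\delta)$.

**Corollary 1 (Consistency with unknown constants).** Let $D$ and $q$ depend on $N$, with $N/(q^{-2}\log D+q^{-3})\to\infty$. There is a procedure, tuned using only $(N,D,q)$, such that $\sup_\Theta\mathbb P(\widehat V\ne V)\to0$ for every fixed $(K,s,M,\gamma)$.

**Proof sketch.** Every column of every $G^l$ equals $\bar\Delta u$ for a vector $u$ supported on $S$, and these supports together cover $S$. Entrywise estimates of $\bar\Delta$ and the $G^l$ therefore suffice for selection. The vectors $b_j$ fall into at most $J$ small cells, and each compression round removes a whole cell. A vote among $h$ witnesses fails with probability exponentially small in $N'\min(q^3h,q^2)$. Since $h\ge\log|T|$, this absorbs the union bound over pairs without a factor $\log D$ in the cubic term.

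**Implications of the theorems.** For fixed $(K,s,M,\gamma)$ in the range of Theorem 2, the minimax sample size is determined up to constant factors on both $\Theta$ and $\Theta_=$. At fixed confidence, unequal covariances raise its order exactly when $q\log D\to0$. For fixed $q$, Corollary 1 allows $\log D=o(N)$.

Every fixed identifiable SRUW model with $D\ge3$, at least two classes and MNARz rates $q_k>0$ belongs to some class $\Theta$ with $q=3/D$. Thus our procedure attains the conclusion of Theorem 3 of [13], for all four role sets, under identifiability alone.

## 5 Examples

In these examples, entries are observed independently with probability $q$. Unspecified variables are independent $\mathcal N(0,1)$. In the first two, the class is a uniform sign $\xi$.

**Example 1 (Pairs do not determine the roles).** For $\sigma=\pm1$, let $P_\sigma$ give $(y_1,y_2,y_3)$, in class $\xi$, mean zero and covariance
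$$\begin{pmatrix}1&\xi/4&\sigma\xi/4\\ \xi/4&1&1\\ \sigma\xi/4&1&2\end{pmatrix}.$$
The difference $y_3-y_2$ has variance $1$, is uncorrelated with $y_2$, and has covariance $(\sigma-1)\xi/4$ with $y_1$.

Under $P_+$, therefore, $S=\{1,2\}$, $U=\{3\}$ and $b_3=e_2$. The covariance of $y^S$ has eigenvalues $3/4$ and $5/4$, and its inverse has off-diagonal entry $-4\xi/15$.

Under $P_-$, the precision entries $(1,2)$ and $(1,3)$ are $-12\xi/11$ and $8\xi/11$, so $S=\{1,2,3\}$. The covariance is positive definite with trace $4$, and its inverse has trace $62/11$.

A coordinate of $\theta_{kj}$ equal to $\xi t$ contributes $2t^2$ to the sum in Assumption 2. Hence both models lie in $\Theta$ under the conditions of Theorem 2. They have the same marginal law on every set of variables that does not contain all of $\{1,2,3\}$. For the pair $\{1,3\}$, this follows by replacing $\xi$ with $-\xi$.

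**Example 2 (A hidden relevant variable).** Under $Q_0$, let $y_1\sim\mathcal N(\xi,1)$, so that $S=\{1\}$. For $2\le j\le D$, obtain $Q_j$ by giving $y_1$ and $y_j$ within-class correlation $1/2$. On $\{1,j\}$ we then have $\Sigma^{-1}\mu=\xi(4/3,-2/3)^\top$, so $S=\{1,j\}$. All these models lie in $\Theta_=$ under the conditions of Theorem 2. The laws $Q_j$ and $Q_0$ agree on every set of variables that does not contain both $1$ and $j$.

**Example 3 (Fitting the mixture is harder than selecting its variables).** This is the standard parity construction. Take $S=[t]$ with $t\ge4$, and identity covariances. Let the mean be uniform either on $\{\pm1\}^t$ or on the half with coordinate product $1$. The two mixtures agree on every proper subset of $S$, so the total variation distance between their samples is at most $Nq^t$. Selecting the number of components, or estimating the mixing measure, therefore needs order $q^{-t}$ observations. The exponent for the roles stays at three.

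## 6 Conclusion, Limitations and Perspectives

Recovering SRUW roles under class-dependent missingness takes order $q^{-2}\log D+q^{-3}\log(1/\delta)$ observations, and this order is attainable in polynomial time.

Optimality is claimed in $D$, $q$ and $\delta$ only. The factor in Theorem 1(i) is exponential in $s$, and the exponent $C$ is not explicit. For signals that shrink quickly with $N$, the conditional bounds of [13] can require less signal than ours. Our guarantees concern a new procedure, which we have not tested numerically, and it does not select the number of components or the covariance forms. Missingness rates that also depend on the variable, or on its value, fall outside Assumption 3. Finding the optimal exponents for those mechanisms is a natural next question.

# Supplementary Materials

## A Preliminary Results

We use three published facts.

**Fact 1** [19]. Two univariate Gaussian mixtures with at most $K$ components coincide if their moments agree up to order $4K-2$.

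**Fact 2** [25]. A finite mixture of nondegenerate multivariate Gaussians determines its mixing measure.

**Fact 3** (Łojasiewicz inequality; [4, Corollary 2.6.7]). Let $f,g$ be continuous semialgebraic functions on a compact semialgebraic set. If $g$ vanishes wherever $f$ does, then $|g|^\beta\le C_1|f|$ for some constants $\beta,C_1\ge1$.

**Lemma 1 (Thinning).** There are mixing proportions $w_k\ge\pi_k/M$ such that, given $O'\ne\emptyset$, the set $O'$ is a uniform $m$-subset independent of $y$, and $y\sim\sum_kw_k\mathcal N(\nu_k,\Delta_k)$. Moreover, for $1\le|A|\le3$ and $i\notin A$,
$$\mathbb P(A\subseteq O')\ge\frac{(q/4)^{|A|}}{M},\qquad \mathbb P(i\in O'\mid A\subseteq O')\le q. \tag{2}$$

*Proof.* Let $p_k=\mathbb P(|O|\ge m\mid z=k)\in[1/M,1]$. By Assumption 3, for any $m$-set $A'$,
$$\mathbb P(O'=A',\,z=k,\,y\in\cdot\,)=\pi_kp_k\binom Dm^{-1}\mathcal N(\nu_k,\Delta_k)(\cdot).$$
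This proves the first claim, with $w_k=\pi_kp_k/\sum_{k'}\pi_{k'}p_{k'}$.

A row is retained with probability at least $1/M$. It then contains $A$ with probability at least $((m-2)/D)^{|A|}$, and $m-2\ge(m+1)/4\ge qD/4$. Finally, the conditional probability in (2) equals $(m-|A|)/(D-|A|)\le m/D\le q$. ∎

The next lemma follows the approach of Belkin and Sinha [3], which combines moments with real algebraic geometry.

**Lemma 2 (Local fits).** There are constants $C_0\ge1$, $c_1\in(0,1]$ and $\alpha>0$, depending only on $K$ and $M$, with the following property. Put $\kappa=c_1\varepsilon^\alpha$. Each of $\bar\Delta_{ij}$, $G^0_{ij}$, $G^l_{ij}$ and $d_l(i,j)^2$, for $l,i,j\in[D]$, can be estimated from $n\ge0$ independent retained observations of the variables indexing it so that
$$\mathbb P(\text{error}>\varepsilon^2)\le C_0e^{-\kappa n}.$$
The estimate of $d_l(i,j)^2$ is nonnegative. The running time is polynomial in $n$ and $1/\varepsilon$.

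*Proof.* Let $\mathcal P$ be the set of parameters $\vartheta=(w_k,\nu_k,\Delta_k)_{k\le K}$ of Gaussian mixtures on $\mathbb R^3$ with positive semidefinite covariances and all entries bounded in absolute value by $2M^3$. This set is compact and semialgebraic. By (1), it contains the parameters of every triple of variables, with repetitions allowed.

Writing $\operatorname{Cov}_w$ and $\operatorname{Var}_w$ for moments over $k\sim w$, consider the four polynomials
$$\sum_kw_k\Delta_{k,12},\quad \operatorname{Cov}_w(\nu_{k1},\nu_{k2}),\quad \operatorname{Cov}_w(\Delta_{k,12},\Delta_{k,13}),\quad \operatorname{Var}_w(\Delta_{k,12}-\Delta_{k,13}).$$
Applied to $(y_i,y_j,y_j)$, the first two give $\bar\Delta_{ij}$ and $G^0_{ij}$. Applied to $(y_l,y_i,y_j)$, the last two give $G^l_{ij}$ and $d_l(i,j)^2$. Let $\Phi$ be any one of them. It depends on $\vartheta$ only through the mixing measure.

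Let $\Psi(\vartheta)$ be the polynomial map listing all moments of order at most $4K-2$. Suppose $\Psi(\vartheta)=\Psi(\vartheta')$. Convolving both mixtures with a standard Gaussian preserves equality of these moments and makes every component nondegenerate. By Fact 1, all one-dimensional projections of the convolved laws agree, so the laws agree. Fact 2 then shows that $\vartheta$ and $\vartheta'$ have the same mixing measure, and hence $\Phi(\vartheta)=\Phi(\vartheta')$. Fact 3 on $\mathcal P\times\mathcal P$ gives
$$|\Phi(\vartheta)-\Phi(\vartheta')|^\beta\le C_1\|\Psi(\vartheta)-\Psi(\vartheta')\|_\infty. \tag{3}$$

Put $\zeta=\varepsilon^{2\beta}/(3C_1)$. Let $v_0\ge1$ bound the variances of the monomials in $\Psi$, uniformly on $\mathcal P$. Estimate each moment by the median of its sample means over blocks of size $\lceil4v_0/\zeta^2\rceil$, or by zero if there is no full block. By the Chebyshev and Hoeffding inequalities, the resulting vector satisfies $\|\widehat\Psi-\Psi(\vartheta)\|_\infty\le\zeta$ except with probability $C_0e^{-c_2\zeta^2n}$, where $c_2\in(0,1]$ depends only on $K$ and $M$.

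The map $\Psi$ is Lipschitz on $\mathcal P$. Hence $\mathcal P$ has a net of size polynomial in $1/\zeta$ whose image approximates $\Psi(\mathcal P)$ within $\zeta$. Choose $\widehat\vartheta$ in this net to minimize $\|\Psi(\widehat\vartheta)-\widehat\Psi\|_\infty$, and return $\Phi(\widehat\vartheta)$. On the event above, $\|\Psi(\widehat\vartheta)-\Psi(\vartheta)\|_\infty\le3\zeta$, so (3) bounds the error by $\varepsilon^2$. ∎

Since $\kappa\le1$, a count $n\sim\mathrm{Bin}(N',t)$ satisfies
$$\mathbb E e^{-\kappa n}\le e^{-\kappa N't/2}. \tag{4}$$
Put $c_0=\kappa/(128M)$. Conditioning on the thinned masks and using (2) and (4), a local fit based on all available rows of a batch has error above $\varepsilon^2$ with probability at most
$$C_0e^{-c_0N'q^2}\ \text{ for a pair},\qquad C_0e^{-c_0N'q^3}\ \text{ for a triple}. \tag{5}$$

## B Proof of Main Results

### B.1 Proof of Theorem 1

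Write $E_k=\Sigma_k-\bar\Sigma$. Assumption 1 gives $\|E_k\|\le M$ and $\|\bar\Sigma^{-1}\|\le M$. By (1),
$$(\Delta_k-\bar\Delta)_{lj}=b_l^\top E_kb_j. \tag{6}$$

**Lemma 3 (Ranking and role assignment).** If every entry of $\widehat\Delta-\bar\Delta$ and of $\widehat G^l-G^l$, $0\le l\le D$, has absolute value at most $\eta$, then $\widehat V=V$.

*Proof.* **Feasible vectors.** We have $G^l=\Lambda H^l\Lambda^\top$, where
$$H^0=\sum_kw_k(\mu_k-\bar\mu)(\mu_k-\bar\mu)^\top,\qquad H^l=\sum_kw_kE_kb_lb_l^\top E_k\quad(l\ge1).$$
In both cases $\|H^l\|\le M^4$. Let $u^{l,i}\in\mathbb R^D$ equal $\bar\Sigma^{-1}H^lb_i$ on $S$ and zero elsewhere. For $u$ supported on $S$, we have $\Lambda^\top u=u_S$ and $\widetilde\Omega u=0$. Therefore
$$\bar\Delta u^{l,i}=\Lambda H^lb_i=G^le_i,\qquad \|u^{l,i}\|_1\le\sqrt s\,M^6=L.$$
It follows that $\|\widehat\Delta u^{l,i}-\widehat G^le_i\|_\infty\le(L+1)\eta\le2L\eta$. Thus $u^{l,i}$ is feasible in the definition of the score.

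**Irrelevant variables.** Let $u$ be feasible for $(l,i)$. Then $\|\bar\Delta(u-u^{l,i})\|_\infty\le4L\eta$ and $\|u-u^{l,i}\|_1\le2L$. Since $\bar\Delta\succeq\widetilde\Omega$,
$$\frac1M\sum_{j\notin S}u_j^2\le(u-u^{l,i})^\top\bar\Delta\,(u-u^{l,i})\le8L^2\eta .$$
Hence $\mathcal O(j)\le L\sqrt{8M\eta}=\tau/2$ for $j\notin S$.

**Relevant variables.** Fix $j\in S$ and put $v=\bar\Sigma^{-1}e_j$. From $\Sigma_kv=e_j+E_kv$ we obtain
$$\Sigma_k^{-1}e_j=v-\Sigma_k^{-1}E_kv,\qquad \mu_k^\top\Sigma_k^{-1}e_j=\bar\mu^\top v+(\mu_k-\bar\mu)^\top v-\mu_k^\top\Sigma_k^{-1}E_kv.$$
With $\theta_*=(\bar\mu^\top v,v)$, this gives
$$\|\theta_{kj}-\theta_*\|^2\le3M^4\big[((\mu_k-\bar\mu)^\top v)^2+\|E_kv\|^2\big].$$
Because $b_l=e_l$ for $l\in S$, we have $\sum_{l\in S}H^l=\sum_kw_kE_k^2$. Using Assumption 2 and $\pi_k\le Mw_k$,
$$\gamma^2\le M^2\sum_{k,k'}w_kw_{k'}\|\theta_{kj}-\theta_{k'j}\|^2\le2M^2\sum_kw_k\|\theta_{kj}-\theta_*\|^2\le6M^6\sum_{l\in\{0\}\cup S}v^\top H^lv.$$
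The last sum has at most $2s$ terms, and each satisfies
$$v^\top H^lv=\sum_{i\in S}v_i\,u^{l,i}_j\le\|v\|_1\,\mathcal O(j)\le\sqrt s\,M\,\mathcal O(j).$$
Thus $\mathcal O(j)\ge\tau$, and $\widehat S=S$.

**The remaining roles.** For $j\notin S$, we have $\bar\Delta_{SS}=\bar\Sigma$ and $\bar\Delta_{Sj}=\bar\Sigma b_j$. The least singular value of $\widehat\Delta_{SS}$ is at least $1/M-s\eta\ge1/(2M)$. Consequently
$$\|\widehat b_j-b_j\|\le2M(\sqrt s\,\eta+sM\eta)\le4sM^2\eta<\gamma/2.$$
Thresholding removes every zero coefficient and keeps every coefficient of absolute value at least $\gamma$. By Assumption 2, it recovers $R$, $U$ and $W$. ∎

In a round of Algorithm 2, call a witness $i$ *bad for $(l,j)$* if $|\widehat d_l(j,i)-d_l(j,i)|>\varepsilon$. Call the round *good* if every pair $(l,j)\in(T\cup F)\times T$ has fewer than $h/(4J)$ bad witnesses.

**Lemma 4 (Compression).** If all executed rounds are good, Algorithm 2 ends with $T=\emptyset$ and $|F|\le J$, and
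$$\big|G^l_{ij}-G^{r(l)}_{r(i)r(j)}\big|\le\eta/2\qquad\text{for all }l,i,j\in[D].$$

*Proof.* By (6), for $l,i,j\in[D]$,
$$x_{lj}=x_{jl},\qquad \|x_{lj}\|\le M^3,\qquad d_l(i,j)\le M^2\|b_i-b_j\|.$$
The ball of radius $M$ in $\mathbb R^{|S|}$ is covered by at most $J$ balls of radius $\varepsilon/(2M^2)$. So $[D]$ can be partitioned into at most $J$ cells such that $d_l(i,j)\le\varepsilon$ for every $l\in[D]$ whenever $i$ and $j$ share a cell.

**One round.** Let $d=\max_{l\in T\cup F}d_l$, with $T$ and $F$ taken at the start of the round. For $j,j'\in T$ we have two implications.

(a) *If $j\sim_\rho j'$, then $d(j,j')\le2\rho+4\varepsilon$.* For each $l$, fewer than $h/(2J)$ witnesses are bad for $(l,j)$ or $(l,j')$. Some witness counted in step 3 is therefore bad for neither. It lies within $d_l$-distance $\rho+2\varepsilon$ of both $j$ and $j'$.

(b) *If at least $h/J$ witnesses lie within $d$-distance $\rho$ of both $j$ and $j'$, then $j\sim_\rho j'$.* For each $l$, more than $h/(2J)$ of these witnesses are bad for neither pair, and all of those are counted in step 3.

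Some cell contains at least $h/J$ witnesses. By (b), any two of them, equal or not, are related by $\sim_\varepsilon$. Thus a valid choice of $p$ exists.

For any valid $p$, (a) gives at least $h/J$ witnesses within distance $6\varepsilon$ of $p$. They lie within $7\varepsilon$ of every variable in the cell of $p$. By (b), the round deletes all remaining members of that cell. Hence at most $J$ rounds are needed. By (a), every variable $j$ deleted in the round satisfies
$$\|x_{lj}-x_{l\,r(j)}\|\le18\varepsilon\qquad\text{for all }l\in T\cup F. \tag{7}$$

**Errors do not accumulate.** Take $l,j\in[D]$. By symmetry, assume that $j$ is deleted no later than $l$. Then $l\in T$ in the round that deletes $j$, and $r(j)\in T\cup F$ in the round that deletes $l$. Applying (7) in these two rounds gives
$$\|x_{lj}-x_{r(l)r(j)}\|\le\|x_{lj}-x_{l\,r(j)}\|+\|x_{r(j)\,l}-x_{r(j)r(l)}\|\le36\varepsilon .$$
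The inner products in the statement therefore differ by at most $72M^3\varepsilon=\eta/2$. ∎

Put $\lambda=\log(1/\delta)\ge1$, $B=8e^2C_0J^2$ and $C'=32J(\log B)/c_0$.

**Lemma 5 (Reliability of the votes).** If $N'\ge C'(q^{-2}\log D+q^{-3}\lambda)$, then all executed rounds are good with probability at least $1-\delta/2$.

*Proof.* Condition on the earlier rounds, which fixes $T$, $F$ and $I$. Fix $(l,j)$ and a witness $i$. Given $\{l,j,i\}\subseteq O'$, the mean of $|O'\cap I|$ is at most $3+qh$ by (2). By Jensen's inequality and (2), a row is assigned to $i$ with probability at least
$$\frac{q^3}{64M(3+qh)}.$$

Given the thinned masks and the assignments for $(l,j)$, different witnesses use disjoint rows. Their fits are therefore independent, and Lemma 1 allows us to apply Lemma 2 to each. A bad witness has error above $\varepsilon^2$ in the squared distance, since $|\sqrt t-\sqrt{t'}|\le\sqrt{|t-t'|}$.

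Fix $I'\subseteq I$ with $|I'|\ge h/(4J)$. The total number $n(I')$ of rows assigned to members of $I'$ is binomial. By (4),
$$\mathbb P(\text{all of }I'\text{ are bad for }(l,j))\le C_0^h\,\mathbb Ee^{-\kappa n(I')}\le C_0^h\exp\Big(-\frac{c_0N'q^3h}{4J(3+qh)}\Big). \tag{8}$$
Now $q^3h/(3+qh)\ge\frac14\min(q^3h,q^2)$. Since $1\le h\le2\log D$,
$$N'q^3h\ge C'\lambda h\ge\tfrac12C'(h+\lambda),\qquad N'q^2\ge C'(\log D+\lambda)\ge\tfrac12C'(h+\lambda).$$
So (8) is at most $C_0^hB^{-(h+\lambda)}$.

There are at most $2^h$ sets $I'$. Because $|T|\le e^h$, there are at most $(|T|+J)|T|\le2Je^{2h}$ pairs $(l,j)$. The round therefore fails to be good with probability at most
$$2J\Big(\frac{2e^2C_0}{B}\Big)^hB^{-\lambda}\le2J(4J^2)^{-h}\delta\le\frac{\delta}{2J}.$$
Summing over at most $J$ rounds proves the lemma. ∎

**Proof of (i).** Suppose $N'$ satisfies the condition of Lemma 5. The last batch is independent of $F$. It is used for at most $2D^2$ pair fits and $J^3$ triple fits. By (5), the probability that any of them has error above $\varepsilon^2$ is at most
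$$2D^2C_0B^{-32(\log D+\lambda)}+J^3C_0B^{-32\lambda}\le(2+J^3)C_0B^{-31}\delta\le\delta/2.$$
Since $\varepsilon^2\le\eta/2$, Lemmas 4 and 5 show that the hypothesis of Lemma 3 holds with probability at least $1-\delta$.

It thus suffices that $N\ge2(J+1)C'(q^{-2}\log D+q^{-3}\lambda)$. For fixed $K$ and $M$, both $1/\varepsilon$ and $1/c_0$ are bounded by fixed powers of $2s/\gamma\ge2$. Hence $2(J+1)C'\le(2s/\gamma)^{Cs}$ for a suitable $C=C(K,M)$.

**Proof of (ii) and (iii).** The direct variant computes at most $3D^3$ fits. By (5) with $N'=N$, the hypothesis of Lemma 3 fails with probability at most $3D^3C_0e^{-c_0Nq^3}$. This proves (ii). On $\Theta_=$, (6) gives $G^l=0$ for $l\ge1$. Only pair fits are needed, and the failure probability is at most $2D^2C_0e^{-c_0Nq^2}$. This proves (iii).

**Running time.** There are at most $J\le N$ compression rounds, each with polynomially many local fits and comparisons. The scores require $2D^2(D+1)$ linear programs, each with $O(D)$ variables and constraints. Stage B solves at most $D$ linear systems. ∎

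### B.2 Proof of Theorem 2

Suppose two models have the Bernoulli$(q)$ mask of Section 5 and agree on every set of variables that does not contain $A$. Conditioning on the mask shows that the Kullback–Leibler divergence between their observed samples is at most $Nq^{|A|}$ times the divergence between their complete-data laws. By convexity, the latter is at most the average divergence between corresponding Gaussian components. In Examples 1 and 2, this average is bounded by a numerical constant $C_2$.

**The cubic term.** The two models of Example 1 have different relevant sets, and $|A|=3$. The Bretagnolle–Huber inequality [23, Lemma 2.6] states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Hence $2\delta\ge\frac12e^{-C_2Nq^3}$. As $\delta\le1/8$,
$$C_2Nq^3\ge\log\frac1{4\delta}\ge\frac13\log\frac1\delta. \tag{9}$$

**The quadratic term.** In Example 2, the $D-1$ events $\{\widehat S=\{1,j\}\}$ are disjoint, and each is an error under $Q_0$. For some $j$, this event has probability at most $\delta/(D-1)$ under $Q_0$ and at least $1-\delta$ under $Q_j$. Apply the data processing inequality to its indicator, with $A=\{1,j\}$. Since $(D-1)/\delta\ge16$,
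$$C_2Nq^2\ge(1-\delta)\log\frac{D-1}{\delta}-\log2\ge\frac58\log\frac{D-1}\delta\ge\frac5{16}\log\frac D\delta. \tag{10}$$
This is the claim for $\Theta_=$. Since $\Theta_=\subseteq\Theta$, averaging the lower bounds on $N$ from (9) and (10) gives the claim for $\Theta$. ∎

### B.3 Proof of Corollary 1

Let $t_N$ be the largest integer $t\in[3,N]$ for which the sample size condition of Theorem 1(i) holds with $(K,s,M,\gamma,\delta)=(t,t,t,1/t,e^{-t})$. Run Algorithm 1 with these values, and return arbitrary roles if no such $t$ exists.

Every fixed $t$ eventually qualifies, so $t_N\to\infty$. The class $\Theta$ grows with $K$, $s$, $M$ and $1/\gamma$. For fixed $(K,s,M,\gamma)$ and all large $N$, the error probability is therefore at most $e^{-t_N}$, uniformly over $\Theta$. ∎
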